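# Limits of Error Gating: Lower Bounds for Hebbian Principal Component Analysis with Bounded Weights and No Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error-gated Hebbian rule (EGHR) performs principal component analysis (PCA) by multiplying presynaptic activity by a factor computed from the outputs and the input norm. We ask how much any other such factor could improve it, if the weights stay bounded and have no decay term. The input is an orthogonal mixture of $N$ Gaussian sources of equal variance and $n$ weaker, identically distributed sources from the symmetric chi family, which contains the Gaussian and covers every excess kurtosis above $-2$. For Gaussian input and $n\ge N+2$, every convergent rule of this kind has an asymptotic error constant at least $(n-N-1)/2$ times that of batch PCA. This holds even if the gate has unlimited memory and knows the answer. With a tuned learning rate and a start near the solution, the EGHR achieves $(n+4)/2$. For large $n$, the EGHR remains optimal up to a factor $1+\mathcal O(1/n)$ at every kurtosis below its stability threshold. At the threshold, the best possible order of the squared error after $t$ samples changes from $t^{-1}$ to $t^{-1/3}$, and the EGHR again attains it locally. Finally, if the kurtoses are only known to lie in an interval, no fixed smooth gate performs exact PCA, and the EGHR has the best possible resolution in variance as $n\to\infty$.

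---

Three-factor learning rules modulate Hebbian plasticity with a broadcast signal, which makes them attractive for biological and neuromorphic circuits [1]. Isomura and Toyoizumi introduced one such rule, the EGHR, for independent component analysis [2] and extended it to PCA under the name EGHR-β [3]. For Gaussian input, the mean update of its PCA term equals that of Oja's non-local subspace rule [4] times the input covariance. For other inputs, a discarded source of variance $\sigma^2$ and excess kurtosis $\kappa$ competes as if its variance were $(1+\kappa/2)\sigma^2$ (Eq. (16) of [3]). Yamada [5] recently rederived the Gaussian identity by frame theory and proposed correcting the global factor for non-Gaussian input.

These analyses concern the mean update of one gate. They leave open whether another gate could learn from fewer samples, or avoid confusing variance with kurtosis. Known lower bounds do not settle this. In dimension $M$, the statistical limit for the squared error of PCA is of order $M/t$ [6,7]. It becomes $M^2/t$ when only two linear measurements of each sample are available [8], but in a Hebbian network every input coordinate reaches a synapse. Dimension-dependent slowdowns from a broadcast error are known for particular supervised algorithms [9]. We know of no earlier bound that covers all gates.

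Here, we prove such bounds and show that the EGHR nearly meets them. We treat the gate as a controller that knows where the weights should go but can push them only along a partly unseen input. This viewpoint is close to the control capacity of Ranade and Sahai [10], who optimized the one-step contraction of a scalar system with a random actuation gain. Our main tool is a ratio of determinants that no gate can increase quickly.

We first define the rules and the input. We then state the results in three cases, discuss their scope, and give the proofs in Methods.

## Results

**Gated Hebbian rules.** A single-layer network maps inputs $\mathbf x_t\in\mathbb R^M$ to outputs $\mathbf u_t=W_t\mathbf x_t\in\mathbb R^N$. A *gated rule* is any update

$$W_{t+1}=W_t+\boldsymbol\psi_t\mathbf x_t^T \tag{1}$$

in which $\boldsymbol\psi_t\in\mathbb R^N$ depends on the current input only through $\mathbf u_t$ and $|\mathbf x_t|^2$. Formally, there is a filtration $(\mathcal F_t)$ such that $W_t$ and all earlier inputs are $\mathcal F_t$-measurable, $\mathbf x_t$ is independent of $\mathcal F_t$, and $\boldsymbol\psi_t$ is measurable with respect to $\mathcal F_t$, $\mathbf u_t$ and $|\mathbf x_t|^2$ together.

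Thus the gate may differ between neurons, be random or discontinuous, and take arbitrarily large steps. It may also use the current weights, the entire past, and the true input distribution. The class contains the online EGHR-β for every β. Below, "the EGHR" means its PCA term,

$$\boldsymbol\psi_t=\frac{\eta_t}{2}\Big(|\mathbf x_t|^2-|\mathbf u_t|^2-\big\langle|\mathbf x|^2-|\mathbf u|^2\big\rangle\Big)\mathbf u_t , \tag{2}$$

where $\eta_t$ is the learning rate. Brackets denote expectation, taken in Eq. (2) over the input at the current weights, as in [3].

**Input model and error measure.** Let $n=M-N$. The input is an orthogonal transformation of $(\mathbf y,\mathbf z)$, where $\mathbf y\sim\mathcal N(0,\lambda I_N)$. The minor sources $z_1,\dots,z_n$ are independent of $\mathbf y$ and of one another, with the symmetric chi density

$$p(z)\propto|z|^{\sigma^2/\tau-1}\exp(-z^2/2\tau),\qquad \tau\equiv(1+\kappa/2)\sigma^2 . \tag{3}$$

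They have variance $\sigma^2<\lambda$ and excess kurtosis $\kappa>-2$, and they are Gaussian when $\kappa=0$. The stability condition of [3] reads $\tau<\lambda$.

Orthogonal changes of input coordinates preserve the class (1), so we take $\mathbf x=(\mathbf y,\mathbf z)$ and split $W=(P,Q)$ accordingly. We assume that the initial $Q$ has rank $N$, as it does for almost every initial weight matrix when $n\ge N$. With $\|\cdot\|$ the Frobenius norm, the error is

$$e(W)\equiv\|P^{-1}Q\|^2 ,$$

and $e=\infty$ if $P$ is singular. This is the sum of the squared tangents of the angles between the row space of $W$ and the principal subspace. We write $e_t=e(W_t)$ and define the error constants $\underline{\mathcal C}$ and $\overline{\mathcal C}$ as the lower and upper limits of

$$\frac1{\log t}\sum_{i\le t}\min(e_i,1).$$

Both equal $c$ if $e_t\sim c/t$. For $\tau\ne\lambda$, put

$$\Gamma\equiv\frac{Nn\lambda\tau}{(\lambda-\tau)^2}.$$

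For Gaussian input, $\Gamma$ is the mean of the limiting distribution of $t\,e_t$ under batch PCA [6].

Two conventions shorten the statements. First, $n_0$ denotes a number that depends only on $N$, $\kappa$ and $\lambda/\sigma^2$. For Gaussian input, $n_0=N+2$ suffices.

Second, a *local run* of the EGHR starts sufficiently close to $\mathcal W\equiv\{(P,0):PP^T=I\}$, at a sufficiently late time index, so that the initial learning rate is small. It *succeeds* if it never leaves a fixed compact neighborhood of $\mathcal W$, specified in Methods.

**Case 1. The optimal error constant.**

**Theorem 1.** *Let $\tau\ne\lambda$, $n\ge n_0$ and $0\le\gamma<1/2$. For every gated rule, almost surely on the event that $e_t\to0$ and $\|W_t\|\le t^{\gamma+o(1)}$,*

$$\underline{\mathcal C}\ \ge\ (1-2\gamma)\,\frac{n-N-1}{2}\,\Gamma . \tag{4}$$

*In particular, almost every run with bounded weights satisfies $\limsup t\,e_t\ge(n-N-1)\Gamma/2$.*

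**Theorem 2.** *Let $\tau<\lambda$ and $\eta_t=1/[\sigma^2(\lambda-\tau)t]$. A local run of the EGHR succeeds with probability arbitrarily close to one. Almost surely on success, $e_t\to0$ and*

$$\overline{\mathcal C}\ \le\ \frac{n+4+2\kappa}{2}\,\Gamma . \tag{5}$$

With bounded weights, the best error is therefore quadratic in the input dimension, and the EGHR attains its leading coefficient. For example, take Gaussian input with $M=100$ and $N=4$, the network size of the image experiment in [3]. Every convergent gated rule with bounded weights has an error constant of at least $45.5\,\Gamma$, and the EGHR achieves $50\,\Gamma$. Redesigning the gate can lower this figure by at most 9%.

Informally, the plain Hebbian term reduces the error only by enlarging the weights. If the weights are bounded, learning must rely on the fluctuations of the input norm, to which each minor direction contributes a share $1/n$.

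**Case 2. The stability threshold.** As $\tau$ approaches $\lambda$, the bound (4) diverges although the spectral gap $\lambda-\sigma^2$ stays positive. The point at which the EGHR loses linear stability is thus singular for every gate, including one designed for that exact distribution.

**Theorem 3.** *Let $\tau=\lambda$ and $n\ge n_0$.*

*(a) There is a constant $c>0$, independent of the rule, such that every gated rule satisfies*

$$\liminf_{t\to\infty}\frac1{\log t}\sum_{i\le t}\min(e_i,1)^3\ \ge\ c$$

*almost surely on the event that $e_t\to0$ and the weights are bounded. In particular, almost every run with bounded weights satisfies $\limsup t^{1/3}e_t\ge c^{1/3}$.*

*(b) With $\eta_t=t^{-2/3}$, a local run of the EGHR succeeds with probability arbitrarily close to one. Almost surely on success $e_t\to0$, and*

$$\Big\langle \mathbf 1_{\rm success}\sum_{i\le t}e_i^3\Big\rangle=\mathcal O(\log t).$$

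**Case 3. Unknown kurtosis.** We now consider gates that are not told the distribution. A *fixed rule* has mean dynamics

$$\dot W=\big\langle\boldsymbol\psi(\mathbf u,|\mathbf x|^2,\boldsymbol\vartheta)\,\mathbf x^T\big\rangle,\qquad\boldsymbol\vartheta=\big\langle\boldsymbol\varphi(\mathbf u,|\mathbf x|^2)\big\rangle, \tag{6}$$

where $\boldsymbol\vartheta$ is any finite list of averages. We assume that $\boldsymbol\psi$ and $\boldsymbol\varphi$ are continuously differentiable, with polynomially bounded first derivatives. Equation (2) with a constant learning rate is an example.

In this case only, the $z_j$ are arbitrary independent symmetric sources with all moments finite. They have positive variances $\sigma_j^2$ and excess kurtoses in $[\kappa_-,\kappa_+]$, where $-2<\kappa_-<\kappa_+$.

We say that a rule *retains* $\mathbf y$ if it has a fixed point $(P,0)$, with $P$ invertible, at which no eigenvalue of the Jacobian has positive real part and all eigenvalues in the $Q$ directions have negative real part. The rule has *thresholds* $a,b>0$ if, over all these inputs:

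- it retains $\mathbf y$ whenever $\max_j\sigma_j^2<a\lambda$;
- it never retains $\mathbf y$ when $\max_j\sigma_j^2>b\lambda$.

Exact PCA requires $a=b=1$.

**Theorem 4.** *Let $n\ge2$ and $R=(2+\kappa_+)/(2+\kappa_-)$. The thresholds of every fixed rule satisfy*

$$\frac ba\ \ge\ \frac{nR}{n-1+R}\ >\ 1 . \tag{7}$$

*The EGHR has thresholds with $b/a=R$.*

The factor $1+\kappa/2$ found in [3] therefore gives the best possible resolution as $n\to\infty$. Moreover, a non-Gaussian correction of the kind proposed in [5] cannot give exact PCA if it is a fixed smooth function of the outputs, the input norm and their averages.

## Discussion

On the inputs studied here, the PCA term of the EGHR is close to the best rule of its form in error constant, in convergence exponent at the threshold, and in sensitivity to kurtosis. A substantial improvement requires a change in the form of the rule.

One such change is weight decay. Multiplying the weights by $1-\gamma/t$ at each step is equivalent, after rescaling, to allowing growth of order $t^\gamma$. Theorem 1 shows that decay with $\gamma<1/2$ leaves the error quadratic in the dimension. Stronger decay is not covered, and some restriction is necessary: for one output, the Hebbian rule with weight normalization achieves an error linear in the dimension [11].

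Another change is to let the gate compare two inputs. For independent zero-mean inputs $\mathbf x,\mathbf x'$ with covariance $\Sigma$ and outputs $\mathbf u,\mathbf u'$,

$$\big\langle(\mathbf x\cdot\mathbf x'-\mathbf u\cdot\mathbf u')\,\mathbf u'\mathbf x^T\big\rangle=W\Sigma(I-W^TW)\Sigma .$$

This is the descent direction of the similarity matching cost [12]. For every such input distribution it equals the Gaussian mean update of the EGHR, so the overlap of consecutive inputs removes the obstruction of Theorem 4.

Our upper bounds are local, and they use tuned learning rates and the exact average in Eq. (2). Theorems 1–3 concern the family (3) and the network's current weights. We have not closed the gap between $n-N-1$ and $n+4+2\kappa$, and we make no claim about independent component analysis.

## Methods

We first prove a geometric lemma and a one-step inequality for all gates. These give the lower bounds. We then analyze the EGHR and, finally, fixed rules. Unless stated otherwise, $c$, $C$ and the constants in $\mathcal O(\cdot)$ are positive and depend only on the input model.

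**Preliminaries.** Put

$$\nu=\frac{n\sigma^2}{\tau},\qquad\mu=\frac1\tau-\frac1\lambda,\qquad\alpha=\frac{\nu-\mu\tau(\nu-2)}{n}=\frac{\sigma^2}{\lambda}+\frac2n\Big(1-\frac\tau\lambda\Big).$$

The $z_j^2$ are independent gamma variables with a common scale. Their proportions are therefore independent of their sum, a classical property that characterizes the gamma law [13]. Hence $\rho=|\mathbf z|$ and $\boldsymbol\omega=\mathbf z/\rho$ are independent, and $\rho^2\sim\tau\chi^2_\nu$. The law of $\boldsymbol\omega$ is symmetric, with $\langle\boldsymbol\omega\boldsymbol\omega^T\rangle=I/n$.

For an $N\times n$ matrix $U$ with orthonormal rows and $\mathbf b\in\mathbb R^N$, define

$$\boldsymbol\zeta=U\boldsymbol\omega,\qquad\xi=1-|\boldsymbol\zeta|^2,\qquad V(\mathbf b)=(1+\mathbf b\cdot\boldsymbol\zeta)^2+|\mathbf b|^2\xi .$$

The Cauchy–Schwarz inequality gives $1\le|1+\mathbf b\cdot\boldsymbol\zeta|+|\mathbf b||\boldsymbol\zeta|\le\sqrt{V(\mathbf b)/\xi}$. Consequently,

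$$\xi\max(1,|\mathbf b|^2)\le V(\mathbf b)\le(1+|\mathbf b|)^2 . \tag{8}$$

**Lemma 1.** *Suppose that $n$ is large enough in terms of $N$ and $\kappa$, or that $\kappa=0$ and $n\ge N+2$. Then $\sup_U\langle\xi^{-p}\rangle<\infty$ for some $p>0$. Moreover, for each $b_0>0$ and all sufficiently small $\theta>0$,*

$$\sup_U\ \sup_{|\mathbf b|\ge b_0}\big\langle V(\mathbf b)^{-\theta}\big\rangle<1 .$$

*Proof.* Take a unit vector $\mathbf f\in\ker U$. Then $\xi\ge(\mathbf f\cdot\boldsymbol\omega)^2$, and some coordinate of $\mathbf f$ has modulus at least $n^{-1/2}$. By Eq. (3), an interval of length $l\le1$ has probability $\mathcal O(l^{\min(1,\sigma^2/\tau)})$. Fix $0<2p<\min(1,\sigma^2/\tau)$. Conditioning on the other coordinates gives $\langle|\mathbf f\cdot\mathbf z|^{-2p}\rangle\le Cn^p$. Independence and Jensen's inequality then give

$$\langle\xi^{-p}\rangle\le\frac{\langle|\mathbf f\cdot\mathbf z|^{-2p}\rangle}{\langle\rho^{-2p}\rangle}\le Cn^{2p}, \tag{9}$$

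with $C$ independent of $n$ and $U$.

We next show that

$$m_0\equiv\inf_U\ \inf_{|\mathbf b|\ge b_0}\langle\log V(\mathbf b)\rangle>0 . \tag{10}$$

Let $A=(\mathbf b\cdot\boldsymbol\zeta)^2+|\mathbf b|^2\xi$, so that $\xi|\mathbf b|^2\le A\le|\mathbf b|^2$. Let $s=4A/(1+A)^2\le1$. By concavity of the logarithm,

$$V(\mathbf b)V(-\mathbf b)=(1+A)^2\Big(1-s\frac{(\mathbf b\cdot\boldsymbol\zeta)^2}{A}\Big)\ge(1+A)^2\Big(\frac{|\mathbf b|^2\xi}{A}\Big)^s\ge(1+A)^2\xi^s .$$

Also $\log(1+A)\ge\xi\log(1+|\mathbf b|^2)$ and $s\le4\log(1+|\mathbf b|^2)$. The symmetry of $\boldsymbol\omega$ therefore yields

$$\langle\log V(\mathbf b)\rangle\ge\big(1-N/n-2\langle\log(1/\xi)\rangle\big)\log(1+|\mathbf b|^2).$$

Now $\log(1/\xi)\le(1-\xi)(1+\log(1/\xi))$ and $\langle(1-\xi)^2\rangle\le N/n$. By Eq. (9), $\langle\log^2\xi\rangle=\mathcal O(\log^2n)$. The Cauchy–Schwarz inequality gives $\langle\log(1/\xi)\rangle=\mathcal O(\sqrt{N/n}\,\log n)$, with a constant independent of $n$ and $U$. This proves Eq. (10) for large $n$.

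If $\kappa=0$, then $V(\mathbf b)$ has the law of $\big|\mathbf e_1+|\mathbf b|\boldsymbol\omega'\big|^2$. Here $\boldsymbol\omega'$ consists of the first $n-N+1$ coordinates of a uniform unit vector in $\mathbb R^n$, and $\mathbf e_1$ is a fixed unit vector. The function $\log|\cdot|$ is strictly subharmonic in dimension at least three, so its spherical means increase strictly with the radius. This proves Eq. (10) for all $n\ge N+2$.

Finally, Eq. (8) gives $|\log V(\mathbf b)-\log(1+|\mathbf b|^2)|\le\log(2/\xi)$. By Eq. (9), the modulus of $\log V-\langle\log V\rangle$ has an exponential moment bounded uniformly in $U$ and $\mathbf b$. Hence $\langle V^{-\theta}\rangle\le\exp(-\theta m_0+C\theta^2)<1$ for $|\mathbf b|\ge b_0$ and small $\theta$. ∎

We choose $n_0\ge N+2$ so that, for all $n\ge n_0$, Lemma 1 applies, $0<\alpha<1$ and $\nu\ge3$. If $\tau=\lambda$, we also require $\nu\ge9$. For Gaussian input, $\nu=n$ and $\tau=\sigma^2<\lambda$, so $n_0=N+2$ suffices.

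**A one-step inequality for all gates.** Define

$$Z(W)=\left[\frac{\det(PP^T)^\alpha}{\det(QQ^T)}\right]^\theta,\qquad k=\frac{2\lambda\tau\mu^2}{n(n-N-1)} .$$

For $\tau\ne\lambda$, we have $N/k=(n-N-1)\Gamma/2$. If $Q$ has rank $N$ and $\mathbf z$ lies outside its row space, then $Q+\boldsymbol\psi\mathbf z^T$ has rank $N$. Thus $Z(W_t)$ is almost surely finite at all times.

**Lemma 2.** *Let $n\ge n_0$. If $\tau\ne\lambda$, then for every $k'>k$ there are $\theta,\delta>0$ such that*

$$\big\langle Z(W+\boldsymbol\psi\mathbf x^T)\big\rangle\le\big(1+\theta k'e(W)\big)Z(W) \tag{11}$$

*for every $W$ with $\operatorname{rank}Q=N$ and $e(W)\le\delta$, and every measurable function $\boldsymbol\psi$ of $(\mathbf u,|\mathbf x|^2)$. If $\tau=\lambda$, the same holds for some $k',\theta,\delta>0$ with $e(W)^3$ in place of $e(W)$ in Eq. (11).*

*Proof.* Fix $0<c'<(n-N-1)/n$. We choose small numbers $b_0\le1/4$, then $\theta\le1/2$, then $\delta$. All estimates are uniform in $W$ and $\boldsymbol\psi$.

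*Step 1: the change in $Z$.* Write $P^{-1}Q=GU$, with $G$ invertible and $U$ having orthonormal rows. Put $g=\|G\|=\sqrt{e(W)}\le1$ and $\boldsymbol\psi=PG\mathbf a$. The updated blocks are $P(I+G\mathbf a\mathbf y^T)$ and $PG(U+\mathbf a\mathbf z^T)$.

In a suitable orthonormal basis, $U+\mathbf a\mathbf z^T$ has the form $(I+\rho\mathbf a\boldsymbol\zeta^T,\ \rho\sqrt\xi\,\mathbf a,\ 0)$. By the Cauchy–Binet formula, its Gram determinant is $V(\rho\mathbf a)$. Hence

$$X\equiv\frac{Z(W+\boldsymbol\psi\mathbf x^T)}{Z(W)}=|1+(G\mathbf a)\cdot\mathbf y|^{2\alpha\theta}\,V(\rho\mathbf a)^{-\theta}.$$

Equation (8) gives $1+|\mathbf a||\mathbf y|\le(1+|\mathbf y|/\rho)\sqrt{V(\rho\mathbf a)/\xi}$. Since $0<\alpha<1$, every gate satisfies

$$X\le\xi^{-\theta}(1+|\mathbf y|/\rho)^{2\theta}. \tag{12}$$

*Step 2: atypical observations.* Observing $(\mathbf u,|\mathbf x|^2)$ is equivalent to observing

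$$\mathbf v=P^{-1}\mathbf u=\mathbf y+\rho G\boldsymbol\zeta\qquad\text{and}\qquad|\mathbf x|^2-|\mathbf v|^2 .$$

When the second quantity is positive, denote it by $r^2$ with $r>0$. Put $L=\log(1/g)$. Let $\mathcal G$ be the event that $r$ is defined, $g^{3/4}\le r\le L$, and $|\mathbf v|\le L$.

The difference between $|\mathbf x|^2-|\mathbf v|^2$ and $\rho^2$ is at most $2g\rho|\mathbf y|+g^2\rho^2$ in modulus. For small $g$, the event $\mathcal G$ therefore holds whenever $|\mathbf y|\le L/2$ and $2g^{3/4}\le\rho\le L/2$. So its complement has probability $\mathcal O(g^{3\nu/4})$.

For small $\theta$, Eq. (12) and Lemma 1 bound $\langle X^{10}\rangle$. Hölder's inequality gives

$$\langle X\mathbf 1_{\mathcal G^c}\rangle=\mathcal O(g^{27\nu/40}). \tag{13}$$

This is $o(g^2)$ for $\nu\ge3$ and $o(g^6)$ for $\nu\ge9$.

*Step 3: the law of the observations.* Fix $\boldsymbol\omega$ and put

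$$\mathbf h=G^T\mathbf v/r,\qquad D=\sqrt{1+|G\boldsymbol\zeta|^2+(\mathbf h\cdot\boldsymbol\zeta)^2},\qquad\ell=\frac1{D-\mathbf h\cdot\boldsymbol\zeta}.$$

The equation $r^2=\rho^2(1+|G\boldsymbol\zeta|^2)-2\rho\,\mathbf v\cdot G\boldsymbol\zeta$ has the unique positive root $\rho=r\ell$. At fixed $\mathbf v$, we have $\partial\rho/\partial r=1/D$. Also $|\mathbf y|^2=|\mathbf v|^2+r^2-\rho^2$.

Let $f_0(\mathbf v,r)\propto r^{\nu-1}\exp(-r^2/2\tau-|\mathbf v|^2/2\lambda)$ be the density of $(\mathbf y,\rho)$, evaluated at $(\mathbf v,r)$. By a change of variables, the density of $(\mathbf v,r)$ given $\boldsymbol\omega$ is $f_0w$ on $\mathcal G$, where

$$w=\ell^{\nu-1}D^{-1}\exp\!\big(-\mu r^2(\ell^2-1)/2\big).$$

Put $\mathbf b=r\mathbf a$, which depends only on $(\mathbf v,r)$, and $\mathbf d=\mathbf h-\ell G^TG\boldsymbol\zeta$. Then

$$X=|1+\mathbf b\cdot\mathbf d|^{2\alpha\theta}V(\ell\mathbf b)^{-\theta},\qquad\big\langle(X-1)\mathbf 1_{\mathcal G}\big\rangle=\int_{\mathcal G}f_0\,\big\langle w(X-1)\big\rangle_\omega\,d\mathbf v\,dr . \tag{14}$$

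Here $\langle\cdot\rangle_\omega$ averages over the unconditional law of $\boldsymbol\omega$, with $(\mathbf v,r)$, and hence $\mathbf b$, held fixed.

The four quantities $\mathbf h$, $r^2\mathbf h$, $G$ and $rG$ have norm at most

$$\epsilon\equiv g(1+|\mathbf v|)(r+1/r),$$

which tends to zero uniformly on $\mathcal G$ as $g\to0$. The identity

$$r^2(\ell^2-1)=2\ell\,(r^2\mathbf h)\cdot\boldsymbol\zeta-\ell^2|rG\boldsymbol\zeta|^2$$

shows that $\ell$, $w$ and $\mathbf d$ are fixed smooth functions of these four quantities and of $\boldsymbol\zeta$. Up to $\mathcal O(\epsilon^2)$,

$$\ell=1+\mathbf h\cdot\boldsymbol\zeta,\qquad w=1+(\nu-1-\mu r^2)\,\mathbf h\cdot\boldsymbol\zeta,\qquad\mathbf d=\mathbf h . \tag{15}$$

*Step 4: small updates.* Suppose $|\mathbf b|\le b_0$. Taylor expansion of $X$ in Eq. (14) gives

$$\frac{w(X-1)}{\theta}=2w\,\mathbf b\cdot(\alpha\mathbf d-\ell\boldsymbol\zeta)-|\mathbf b|^2\xi+(\mathbf b\cdot\boldsymbol\zeta)^2+\mathcal O\big((b_0+\theta+\epsilon)|\mathbf b|^2\big).$$

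We have $\langle|\mathbf b|^2\xi-(\mathbf b\cdot\boldsymbol\zeta)^2\rangle_\omega=|\mathbf b|^2(n-N-1)/n$. Define $\mathbf F=\langle w(\alpha\mathbf d-\ell\boldsymbol\zeta)\rangle_\omega$, which does not depend on the gate. For small $b_0$, $\theta$ and $\delta$,

$$\langle w(X-1)\rangle_\omega\le\theta\big(2\mathbf b\cdot\mathbf F-c'|\mathbf b|^2\big)\le\theta|\mathbf F|^2/c' . \tag{16}$$

*Step 5: large updates.* Suppose $|\mathbf b|\ge b_0$. The function $\ell\mapsto\sqrt{V(\ell\mathbf b)}$ is $|\mathbf b|$-Lipschitz and is at least $\ell|\mathbf b|\sqrt\xi$. Therefore $\sqrt{V(\mathbf b)}\le(1+C\epsilon/\sqrt\xi)\sqrt{V(\ell\mathbf b)}$. Since $2\theta\le1$,

$$wX\le(1+C\epsilon)\big(1+(C\epsilon|\mathbf b|)^{2\alpha\theta}\big)\big(1+(C\epsilon)^{2\theta}\xi^{-\theta}\big)V(\mathbf b)^{-\theta}.$$

By Eq. (8), $\max(1,|\mathbf b|^{2\alpha\theta})V(\mathbf b)^{-\theta}\le\xi^{-\theta}$. Expanding the product gives

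$$wX\le V(\mathbf b)^{-\theta}+C\epsilon^{2\alpha\theta}\xi^{-2\theta}.$$

Lemma 1 and $w=1+\mathcal O(\epsilon)$ now imply $\langle w(X-1)\rangle_\omega\le0$, once $\theta$ and then $\delta$ are small. Thus $\langle w(X-1)\rangle_\omega\le\theta|\mathbf F|^2/c'$ for every $\mathbf b$.

*Step 6: the size of $\mathbf F$.* Reversing the signs of $\boldsymbol\omega$ and of the four quantities in Step 3 preserves $\ell$ and $w$, and reverses $\mathbf d$ and $\boldsymbol\zeta$. So $\mathbf F$ is odd in those quantities and has no constant or quadratic term. Equation (15) gives $\mathbf F=\mathbf F_1+\mathcal O(\epsilon^3)$, where

$$\mathbf F_1=\Big(\alpha-\frac{\nu-\mu r^2}{n}\Big)\mathbf h=\frac{\mu r}{n}\Big(1-\frac{\tau(\nu-2)}{r^2}\Big)G^T\mathbf v .$$

The last bracket has the form of the James–Stein shrinkage factor [14]. Using $\langle\rho^2\rangle=\tau\nu$ and $\langle\rho^{-2}\rangle=1/[\tau(\nu-2)]$, we obtain

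$$\int f_0|\mathbf F_1|^2=\frac{2\lambda\tau\mu^2}{n^2}\,g^2 .$$

Because $\nu>2$, we also have $\int_{\mathcal G}f_0\epsilon^6\le(\sup_{\mathcal G}\epsilon^4)\int f_0\epsilon^2=o(g^2)$. Together with Eqs (13) and (14), this yields

$$\langle X\rangle\le1+\theta\,\frac{2\lambda\tau\mu^2}{n^2c'}\,g^2+o(g^2).$$

Taking $c'$ close enough to $(n-N-1)/n$ proves Eq. (11).

If $\tau=\lambda$, then $\mu=0$ and $\mathbf F_1=0$. Since $\nu>6$, we have $\int f_0\epsilon^6=\mathcal O(g^6)$. Equations (13) and (14) then give $\langle X\rangle\le1+\mathcal O(g^6)$. ∎

**Proof of Theorems 1 and 3(a).** Let $m=1$ if $\tau\ne\lambda$ and $m=3$ otherwise. Take $k',\theta,\delta$ from Lemma 2. For a deterministic time $t_0$, put $S_t=\sum_{t_0\le i<t}e_i^m$. On the event $e_{t_0}\le\delta$, consider

$$\frac{Z(W_t)}{Z(W_{t_0})}\exp(-\theta k'S_t),$$

stopped when $e_t$ first exceeds $\delta$. By Lemma 2, this is a nonnegative supermartingale, so it is almost surely bounded. If $e_t\to0$, there is a $t_0$ for which it is never stopped. Moreover,

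$$Z^{-1/\theta}=\det(GG^T)\det(PP^T)^{1-\alpha}\le e(W)^N\|W\|^{2N(1-\alpha)} .$$

Hence, for a random $c_1>0$ and all $t\ge t_0$,

$$e_t\ge c_1\|W_t\|^{-2(1-\alpha)}\exp(-k'S_t/N).$$

Convexity of the exponential gives, for a random $c_2>0$,

$$\exp\frac{mk'S_{t+1}}N-\exp\frac{mk'S_t}N\ \ge\ \frac{mk'}N\,e_t^m\exp\frac{mk'S_t}N\ \ge\ c_2\|W_t\|^{-2m(1-\alpha)} . \tag{17}$$

In Theorem 1, the right side is at least $t^{-2\gamma-o(1)}$. Summing over $t$ gives $\liminf S_t/\log t\ge(1-2\gamma)N/k'$. Letting $k'$ decrease to $k$ along a sequence proves Eq. (4).

In Theorem 3(a), the right side is bounded away from zero, so $\liminf S_t/\log t\ge N/(3k')$.

The two statements about $\limsup$ follow when $e_t\to0$, and they are immediate otherwise. ∎

**Proof of Theorems 2 and 3(b).** Write the EGHR update as $\eta_tH$. Let $\Sigma$ be the input covariance, $\Delta=W\Sigma W^T-\lambda I$, and $\mathbf q_j$ the columns of $Q$. For independent symmetric coordinates with excess kurtoses $\kappa_j$, and any symmetric matrix $B$,

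$$\tfrac12\big\langle(\mathbf x^TB\mathbf x-\operatorname{tr}B\Sigma)\,\mathbf x\mathbf x^T\big\rangle=\Sigma B\Sigma+\tfrac12\operatorname{Diag}[\kappa_j\Sigma_{jj}^2B_{jj}].$$

Taking $B=I-W^TW$, the mean flow $\dot W=\langle H\rangle$ becomes

$$\dot P=-\lambda\Delta P,\qquad\dot{\mathbf q}_j=-\sigma^2\Delta\mathbf q_j-\sigma^2\big[\lambda-\tau+(\tau-\sigma^2)|\mathbf q_j|^2\big]\mathbf q_j . \tag{18}$$

*Local convergence.* Let $\tau\le\lambda$ and

$$\Phi=\sigma^2\sum_j\big[\lambda-\tau+(\tau-\sigma^2)|\mathbf q_j|^2\big]|\mathbf q_j|^2 .$$

Near $\mathcal W$, every term is nonnegative and $\Phi\ge c\|Q\|^4$. For $\tau=\lambda$, this uses $\lambda>\sigma^2$. Since $W\Sigma^2W^T$ is close to $\lambda^2I$ there, Eq. (18) gives

$$\frac d{dt}\|Q\|^2\le-2\Phi+2\sigma^2\|\Delta\|\|Q\|^2\le-\Phi+C\|\Delta\|^2,\qquad\frac d{dt}\|\Delta\|^2\le-c\|\Delta\|^2+C\|\Delta\|\Phi .$$

Put $Y=\|Q\|^2+K\|\Delta\|^2$. Choose $K$ large and then $\delta_1$ small. On the compact neighborhood $\{Y\le\delta_1\}$ of $\mathcal W$, we then have

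$$\dot Y\le-\Phi/2-\|\Delta\|^2\le-cY^2\qquad\text{and}\qquad e\le2Y.$$

Success means never leaving this neighborhood.

The function $Y$ is a polynomial in $W$, and every moment of $H$ is bounded on the neighborhood. Before exit, therefore,

$$\langle Y_{t+1}\mid\mathcal F_t\rangle\le Y_t-c\eta_tY_t^2+C\eta_t^2 . \tag{19}$$

Both schedules satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Stopped at exit, $Y_t+C\sum_{i\ge t}\eta_i^2$ is a nonnegative supermartingale. A run started at time $t_1$ therefore fails with probability at most $(Y_{t_1}+C\sum_{i\ge t_1}\eta_i^2)/\delta_1$, which can be made arbitrarily small. Almost surely on success, $Y_t$ converges and $\sum\eta_tY_t^2<\infty$. Hence $Y_t\to0$.

*The constant for $\tau<\lambda$.* On $\mathcal W$, the $Q$ block of $H$ is $\frac12(\rho^2-\tau\nu)P\mathbf y\mathbf z^T$. Its mean squared norm is $N\lambda\tau^3\nu(\nu+4)/2$. Dividing by $\sigma^4(\lambda-\tau)^2$ gives

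$$\mathcal C_*=(n+4+2\kappa)\,\Gamma/2 .$$

Put $s_t=\|Q_t\|^2$. Equation (18) and the choice of $\eta_t$ give, on success,

$$t\,s_{t+1}-(t-1)s_t=-(1+o(1))s_t+\frac{\mathcal C_*+o(1)}{t}+\pi_t . \tag{20}$$

Here $\pi_t=t(s_{t+1}-\langle s_{t+1}\mid\mathcal F_t\rangle)$ before exit, and $\pi_t=0$ afterwards. These are martingale differences with conditional variance $\mathcal O(s_t+t^{-2})$.

Almost surely, a square-integrable martingale converges where its cumulative conditional variance is finite, and is of smaller order than that variance elsewhere [15]. Hence $\sum_{i\le t}\pi_i=o(\sum_{i\le t}s_i)+\mathcal O(1)$, with a random bound in the last term. Summing Eq. (20) and discarding $t\,s_{t+1}\ge0$ gives

$$\sum_{i\le t}s_i\le(\mathcal C_*+o(1))\log t.$$

Finally, $e_t=(1+o(1))s_t$ because $P_tP_t^T\to I$. This proves Eq. (5).

*The exponent for $\tau=\lambda$.* Since $\|\nabla Y\|^2\le CY$, the conditional mean of $(Y_{t+1}-Y_t)^2$ is at most $C(\eta_t^2Y_t+\eta_t^4)$ before exit. Combining this with Eq. (19) and $\eta_t=t^{-2/3}$,

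$$\big\langle(t+1)^{2/3}Y_{t+1}^2\mid\mathcal F_t\big\rangle-t^{2/3}Y_t^2\le-2cY_t^3+C\big(t^{-1/3}Y_t^2+t^{-2/3}Y_t+t^{-2}\big).$$

By Young's inequality, the right side is at most $-cY_t^3+C/t$. Sum over the times up to $t$ that precede exit, and take expectations. The expected sum of $Y_i^3$ over those times is $\mathcal O(\log t)$. Theorem 3(b) follows from $e\le2Y$. ∎

**Proof of Theorem 4.** At $Q=0$, the $Q$ block of Eq. (6) vanishes by symmetry. Reversing the sign of $\mathbf q_j$ leaves $\boldsymbol\vartheta$, $\dot P$ and every $\dot{\mathbf q}_i$ with $i\ne j$ unchanged. The Jacobian at $(P,0)$ is therefore block diagonal, and its block for $\mathbf q_j$ is $\langle z_j^2\,\partial\boldsymbol\psi/\partial\mathbf u\rangle$.

Give the $z_j$ densities of the form (3), with a common $\tau$ and individual variances $\sigma_j^2$. Their excess kurtoses are $2\tau/\sigma_j^2-2$. Let $T=\sum_j\sigma_j^2$. The gamma property used in the Preliminaries gives

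$$|\mathbf z|^2\sim\tau\chi^2_{T/\tau},\qquad\big\langle z_j^2\,\big|\,\mathbf y,|\mathbf z|^2\big\rangle=\frac{\sigma_j^2}{T}|\mathbf z|^2 .$$

Thus the dynamics on $\{Q=0\}$ depend on the $z_j$ only through $(\tau,T)$. The block for $\mathbf q_j$ equals $\sigma_j^2J$, where

$$J=\frac1T\Big\langle|\mathbf z|^2\,\frac{\partial\boldsymbol\psi}{\partial\mathbf u}\Big\rangle$$

also depends on them only through $(\tau,T)$. Positive factors do not change the signs of the real parts of eigenvalues. Hence, given two such inputs with the same $(\tau,T)$, a fixed rule retains $\mathbf y$ for both or for neither.

Put $v=2\tau/(2+\kappa_+)$. Let the first input have variances $(Rv,v,\dots,v)$. Let the second have all variances equal to $\bar v=(n-1+R)v/n$. The two inputs have the same $(\tau,T)$, and all their excess kurtoses lie in $[\kappa_-,\kappa_+]$.

If $b/a<Rv/\bar v$, we can choose $\tau$ so that $\bar v<a\lambda$ and $Rv>b\lambda$. The rule would then retain $\mathbf y$ for the second input and not for the first, a contradiction. This proves Eq. (7).

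For the EGHR, Eq. (18) remains valid with $\sigma_j^2$ and $\tau_j=(1+\kappa_j/2)\sigma_j^2$ in column $j$. Its fixed points $(P,0)$ with invertible $P$ form $\mathcal W$. There, the $P$ block of the Jacobian has eigenvalues in $\{0,-2\lambda^2\}$, and the block for $\mathbf q_j$ is $-\sigma_j^2(\lambda-\tau_j)I$. The EGHR therefore retains $\mathbf y$ exactly when every $\tau_j<\lambda$, in agreement with [3]. It has thresholds $a=2/(2+\kappa_+)$ and $b=2/(2+\kappa_-)$, whose ratio $b/a$ is $R$. ∎
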